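# Minimax and adaptive tests for large covariance matrices with planned missing observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Only $q$ of the $p$ coordinates of each of $n$ independent Gaussian vectors can be recorded. The statistician chooses which ones, possibly at random and in view of the previous records. We test that the covariance matrix is the identity against a Sobolev-type ellipsoid with parameter $\alpha>1/2$, and optimize over both the test and the pattern of missing values. Under mild conditions on $n$, $p$ and $q$, the minimax separation rate is
$$(n\sqrt q)^{-\frac{2\alpha}{4\alpha+1}}\vee\Big(\frac{\ln(nq)}{nq}\Big)^{\frac{\alpha}{2\alpha+1}}.$$
For Toeplitz matrices it is $(nq)^{-2\alpha/(4\alpha+1)}\vee(nq^{3/2})^{-\alpha/(2\alpha+1)}$, and the second term is attained by recording random arithmetic progressions modulo a prime.

We also find the exact price of not knowing $\alpha$ in the Toeplitz case. It divides the sample size by $\sqrt{\ln\ln(nq)}$ in the first term, but by $\ln(nq)$ in the second. The lower bounds hold for all sequential designs.

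## 1 Introduction

Values are often missing on purpose. A long questionnaire is split between respondents [22], or only a few sensors of an array are active at a time. One then has to decide which values to give up.

Consider independent vectors $X_1,\dots,X_n$ with law $\mathcal N_p(0,\Sigma)$, where $\Sigma=[\sigma_{ij}]$ has unit diagonal, and an integer $2\le q\le p$. We observe
$$Y_k=(X_{k,i})_{i\in S_k},\qquad S_k\subset\{1,\dots,p\},\quad |S_k|\le q .$$
A *design* chooses $S_k$ as a measurable function of $Y_1,\dots,Y_{k-1}$ and of a random seed independent of the data. It is *non-sequential* if it uses only the seed, and *fixed* if the $S_k$ are not random. We test
$$H_0:\Sigma=I\qquad\text{against}\qquad H_1:\Sigma\in Q,$$
where $Q$ is one of the two sets studied by Butucea and Zgheib [3]:
$$Q(\mathcal F(\alpha),\varphi)=\Big\{\Sigma\in\mathcal F(\alpha):\frac1p\sum_{i<j}\sigma_{ij}^2\ge\varphi^2\Big\},\qquad Q(\mathcal T(\alpha),\phi)=\Big\{\Sigma\in\mathcal T(\alpha):\sum_{j\ge1}\sigma_j^2\ge\phi^2\Big\}.$$
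Here $\mathcal F(\alpha)$ consists of the positive definite correlation matrices with $p^{-1}\sum_{i<j}\sigma_{ij}^2|i-j|^{2\alpha}\le1$. The class $\mathcal T(\alpha)$ consists of the Toeplitz ones, $\sigma_{ij}=\sigma_{|i-j|}$, with $\sum_{j\ge1}\sigma_j^2j^{2\alpha}\le1$.

For complete data, minimax tests of $H_0$ were obtained in [6] without smoothness, and in [4, 5] over these two classes. When each value is recorded independently with probability $a$, the rates found in [3] are
$$(a^2n\sqrt p)^{-\frac{2\alpha}{4\alpha+1}}\qquad\text{and}\qquad(a^2np)^{-\frac{2\alpha}{4\alpha+1}},\tag{1}$$
and an iterated logarithm suffices for adaptation to $\alpha$. The missingness mechanism is also taken as given in the estimation results [7, 20] and in the recent tests [11, 19]. We ask how much of the loss in (1) is due to the number of missing values, and how much to their position.

Chosen coordinates have been studied in two neighbouring problems. Castro, Lugosi and Savalle [8] use sequential designs to detect one positively equicorrelated group of variables. Their lower bound compares $H_0$ with one alternative at a time, whereas our classes require mixtures. Eldar, Li, Musco and Musco [12] estimate Toeplitz matrices from sparse rulers, which are small sets with many distinct differences. Lawrence, Li, Musco and Musco [17] randomize these rulers by modular affine maps. We use the same kind of randomization, but on sets with very few distinct differences. To our knowledge, the optimal design for testing over $\mathcal F(\alpha)$ or $\mathcal T(\alpha)$ has not been considered before.

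The minimax total error probability is
$$\gamma(Q)=\inf\Big\{P_I(\Delta=1)+\sup_{\Sigma\in Q}P_\Sigma(\Delta=0)\Big\},$$
where the infimum runs over all designs and all tests $\Delta$. A sequence $\tilde\varphi$ is the minimax separation rate if $\gamma\to0$ when $\varphi/\tilde\varphi\to\infty$, and $\gamma\to1$ when $\varphi/\tilde\varphi\to0$.

Section 2 treats $\mathcal F(\alpha)$ and Section 3 treats $\mathcal T(\alpha)$. To compare with (1), put $q=ap$. Up to a critical sample size, the best design replaces $a^2$ by $\sqrt a$ in the general case and by $a$ in the Toeplitz case. Beyond that size the exponent of the rate changes. Section 3.2 gives the adaptive rate for Toeplitz matrices. The proofs are in Section 4. All the lower bounds rest on one inequality for sequential designs, Proposition 5.

Throughout, $n\to\infty$, the integers $p$ and $q$ depend on $n$, and $L=\ln(nq)$. Constants $C$ depend only on the smoothness parameters and on the number $\epsilon$ of Theorem 1. Constants $C_\delta$ may also depend on an error level $\delta\in(0,1/10]$, and we put $K=\lceil8/\delta\rceil$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Sigma_S$ for a principal submatrix.

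## 2 Test for covariance matrices

### 2.1 Test statistic and elimination scheme

Let $G$ be a set of pairs in $S$, where $|S|\le s$, such that each index belongs to at most $d\le s$ pairs. If $S$ is recorded in $t\ge2$ vectors, we compute a U-statistic of the type used in [4, 6, 9]:
$$\widehat{\mathcal D}_G=\frac1{t(t-1)}\sum_{1\le k\ne l\le t}\ \sum_{\{i,j\}\in G}X_{k,i}X_{k,j}X_{l,i}X_{l,j}.$$

**Proposition 1.** *For every correlation matrix $\Sigma$, the mean of $\widehat{\mathcal D}_G$ is $\Theta=\sum_G\sigma_{ij}^2$, and*
$$\mathrm{Var}(\widehat{\mathcal D}_G)\le\frac{4\Theta v}t+\frac{4v^2}{t^2},\qquad v=\sqrt{sd}+\|\Sigma_S-I\|_F^2 .$$

We combine tests by sequential elimination, a device close to the sequential thresholding of [8, 21]. There are finitely many *candidates*. Each has a test, called its *trial*, which *succeeds* if it rejects $H_0$. The trial is repeated on new vectors, and the candidate is discarded as soon as its failures outnumber its successes. We reject $H_0$ if a candidate remains when the allotted vectors run out.

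Chernoff's bound and the gambler's ruin formula give two properties.

- **(E1)** If its trial succeeds with probability at most $\delta$, a candidate survives $i$ trials with probability at most $(2\sqrt{\delta(1-\delta)})^i\le(3/5)^i$.
- **(E2)** If its trial succeeds with probability at least $1-\delta$, it is ever discarded with probability at most $\delta/(1-\delta)\le2\delta$.

### 2.2 Test procedure and minimax separation rate

Define
$$\tilde\varphi=(n\sqrt q)^{-\frac{2\alpha}{4\alpha+1}}\vee\Big(\frac L{nq}\Big)^{\frac\alpha{2\alpha+1}},$$
and let $m$ be the power of two in $[\tilde\varphi^{-1/\alpha},2\tilde\varphi^{-1/\alpha})$. Then
$$\tilde\varphi^2\asymp\frac{\sqrt m}{n\sqrt q}\vee\frac{mL}{nq},\qquad\ln m\asymp L.\tag{2}$$

Call a pair $\{i,j\}$ *near* if $1\le|i-j|\le m$. The *windows* are the sets $\{(i-1)m+1,\dots,(i+1)m\}$ for $1\le i\le\lceil p/m\rceil$. Coordinates beyond $p$ are simulated as independent standard Gaussian variables. An *$s$-probe* is a uniformly chosen subset of size $s$ of a uniformly chosen window.

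Let $\varphi=D\tilde\varphi$ with $D\ge2$, and put $\mu=\varphi^2/(8m)$. Let $b$ be the largest power of two not exceeding $q\wedge2m$, and let $B=\lfloor q/b\rfloor$. Let $\bar w$ be the smallest power of two that is at least $2\vee K/(\mu B)$. The procedure has two stages, each allotted $\lfloor n/2\rfloor$ vectors. It rejects $H_0$ if either stage does.

*First stage.* For each level $w=2,4,8,\dots,\bar w$, put $s=w\wedge b$ and draw $M_w=\lceil K/(w\mu)\rceil$ independent $s$-probes. These are the candidates of an elimination scheme. The trial of a probe $S$ uses $t_w=t_0w/s$ vectors, where the integer $t_0$ depends only on $\delta$. It succeeds if $\widehat{\mathcal D}_G>s^2/(8w)$, with $G$ the set of all pairs in $S$. The levels are treated one after another, in rounds. In each round every remaining probe of the level has one trial, and $\lfloor q/s\rfloor$ probes are recorded at a time.

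*Second stage,* performed only if $b=2m$. Draw $B$ windows without replacement and record their union $S$ in all the allotted vectors. Reject if $\widehat{\mathcal D}_G>q\varphi^2/512$, with $G$ the set of near pairs in $S$.

The first stage spends equal effort on many cheap probes and on a few expensive ones. This is Levin's work investment strategy from property testing, see [13].

**Theorem 1.** *Let $\alpha>1/2$ and $p\ge\tilde\varphi^{-(1+\epsilon)/\alpha}$ for some fixed $\epsilon>0$.*

*Upper bound: if $L^2=o(n)$ and $\varphi/\tilde\varphi\to\infty$, then $\gamma(Q(\mathcal F(\alpha),\varphi))\to0$.*

*Lower bound: if $\varphi/\tilde\varphi\to0$, then $\gamma(Q(\mathcal F(\alpha),\varphi))\to1$.*

The dimension $p$ does not appear in $\tilde\varphi$. For $n\lesssim q^{2\alpha}/L^{4\alpha+1}$, the rate is that of complete data in dimension $q$, although the correlations may lie anywhere among the $p$ variables. For larger $n$ the exponent changes and a logarithmic factor is unavoidable.

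## 3 Toeplitz covariance matrices

### 3.1 Test procedure and separation rates

Let $A$ be a set of positions and $J$ a set of positive lags, with $|J|\le|A|$. Record $A\cup(A+J)$ in $2t$ vectors, and put
$$\xi=\Big(\frac1{\sqrt{t|A|}}\sum_{k=1}^t\sum_{i\in A}X_{k,i}X_{k,i+j}\Big)_{j\in J}.$$
Let $\xi'$ be the same quantity computed from the last $t$ vectors. Our statistic is $\widehat{\mathcal A}_{A,J}=\langle\xi,\xi'\rangle/|\xi'|$.

**Proposition 2.** *Let $\alpha>1/2$ and $1\le x\le t$. The test that rejects when $\widehat{\mathcal A}_{A,J}>4\sqrt x$ has type I error probability at most $e^{-x}$. Its type II error probability is at most $\delta$ at every $\Sigma\in\mathcal T(\alpha)$ such that*
$$t|A|\sum_{j\in J}\sigma_j^2\ge C_\delta\big(\sqrt{x|J|}+x\big).$$

To examine the first $m\le q/2$ lags we take
$$A=\{1,\dots,\lfloor q/2\rfloor\},\qquad J=\{1,\dots,m\}.\tag{3}$$

For $m>q/2$, let $h=\lfloor q/5\rfloor$ and let $\bar m$ be a prime in $(m,2m]$. Draw $z_0\in\{0,\dots,\bar m-1\}$ and $z_1\in\{1,\dots,\bar m-1\}$ uniformly and independently. Put
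$$A=\{z_1k\bmod\bar m:0\le k<h\},\qquad J=\{z_0+z_1k\bmod\bar m:0\le k<h\},\tag{4}$$
with residues taken in $\{1,\dots,\bar m\}$. The set $A+J$ lies in $\{1,\dots,2\bar m\}$ and meets at most $2h-1$ residue classes. Hence $|A\cup(A+J)|\le5h\le q$. Each vector thus shows $h$ lags, each at least $h$ times.

**Proposition 3.** *Let $\alpha>1/2$, $q\ge5$, $q/2<m\le p/4$, $m\ge C_\delta$ and $m\phi^2\le1$. There is a non-sequential design, made of independent copies of (4), which uses at most*
$$C_\delta\,\frac m{q^{3/2}\phi^2}\Big(1+\frac{\ln^2m}{\sqrt q}\Big)$$
*vectors and tests $H_0$ against $\{\Sigma\in\mathcal T(\alpha):\sum_{j\le m}\sigma_j^2\ge\phi^2\}$ with both error probabilities at most $\delta$.*

**Theorem 2.** *Let $\alpha>1/2$, put*
$$\tilde\phi=(nq)^{-\frac{2\alpha}{4\alpha+1}}\vee(nq^{3/2})^{-\frac\alpha{2\alpha+1}},$$
*and assume that $p\tilde\phi^{1/\alpha}\to\infty$.*

*Upper bound: if $q\ge\ln^4n$ and $\phi/\tilde\phi\to\infty$, then $\gamma(Q(\mathcal T(\alpha),\phi))\to0$, and a non-sequential design suffices.*

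*Lower bound: if $\phi/\tilde\phi\to0$, then $\gamma(Q(\mathcal T(\alpha),\phi))\to1$.*

The two terms meet at $n=q^{2\alpha-1/2}$. For $5\le q<\ln^4n$, Proposition 3 matches the lower bound only up to logarithmic factors.

Sequential choice therefore does not improve the rate in Theorem 2. Randomization does matter, for both classes.

**Proposition 4.** *Let $\alpha>1/2$. Put $\bar\varphi=(nq/\sqrt p)^{-2\alpha/(4\alpha+1)}$ for the class $\mathcal F(\alpha)$, and $\bar\varphi=(nq^2)^{-2\alpha/(4\alpha+3)}$ for the class $\mathcal T(\alpha)$. Assume that $\bar\varphi\to0$ and $p\bar\varphi^{1/\alpha}\to\infty$. At separation $o(\bar\varphi)$, the minimax total error probability over fixed designs tends to 1.*

In particular, any fixed schedule of sparse rulers loses a power of $n/q^{2\alpha-1/2}$ when this ratio is large.

### 3.2 Adaptation

Suppose now that $\alpha$ is only known to lie in a fixed interval $[\alpha_*,\alpha^*]$, with $1/2<\alpha_*<\alpha^*$. When the missing values are imposed, the same data serve for all bandwidths. This leads to an iterated logarithm, as in [3, 23]. Here the design must also serve all bandwidths. Define
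$$\psi_\alpha=\Big(\frac{\sqrt{\ln L}}{nq}\Big)^{\frac{2\alpha}{4\alpha+1}}\vee\Big(\frac L{nq^{3/2}}\Big)^{\frac\alpha{2\alpha+1}},\qquad Q_{ad}(D)=\bigcup_{\alpha_*\le\alpha\le\alpha^*}Q(\mathcal T(\alpha),D\psi_\alpha).$$

**Theorem 3.** *Assume that $L^2=o(n)$ and $p\psi_{\alpha_*}^{1/\alpha_*}\to\infty$.*

*Upper bound: if $q\ge\ln^4n$ and $D\to\infty$, then $\gamma(Q_{ad}(D))\to0$.*

*Lower bound: if $D\to0$, then $\gamma(Q_{ad}(D))\to1$.*

The factor $L$ has a combinatorial cause. For a finite set $S\subset\mathbb Z$, let $r_S(j)=|\{i\in S:i+j\in S\}|$. Proposition 5 shows that the value of $S$ for testing is limited by its additive energy $\sum_jr_S(j)^2$. The sets (4) have energy of order $q^3$ at any one prescribed scale. The next lemma shows that no set can achieve this at many scales.

**Lemma 1.** *For every finite $S\subset\mathbb Z$,*
$$\sum_{\ell\ge0}\Big(\sum_{2^\ell\le j<2^{\ell+1}}r_S(j)^2\Big)^{1/2}\le8|S|^{3/2}.$$

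We do not determine the adaptive rate over the classes $\mathcal F(\alpha)$.

## 4 Proofs

By monotonicity, it suffices to consider separations equal to a constant times the rate. We write $D$ for a large constant in the upper bounds and $c$ for a small constant in the lower bounds. The constants $C$ and $C_\delta$ depend on neither, and $n$ is taken large enough.

### 4.1 An inequality for sequential designs

The next lemma applies to Gaussian mixtures an argument of Ledoux, Nourdin and Peccati [18], which bounds Fisher information after smoothing by a Stein discrepancy.

**Lemma 2.** *Let $\Gamma$ be a random symmetric matrix with finitely many values and $\|\Gamma\|\le1/4$. Given $\Gamma$, let $X\sim\mathcal N(0,I+\Gamma)$ and $V\sim\mathcal N(0,I+2\Gamma)$. Then*
$$\mathrm{KL}\big(\mathrm{law}(X),\mathcal N(0,I)\big)\le\mathbb E\,\big\|\mathbb E[\Gamma\mid V]\big\|_F^2 .$$

**Proof.** Write $X=(V+Z)/\sqrt2$, where $Z\sim\mathcal N(0,I)$ is independent of $(\Gamma,V)$. Let $f$ be the density of $X$ and let $T=\mathbb E[\Gamma\mid V]$. For a smooth compactly supported vector field $g$,
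$$\begin{aligned}\mathbb E\langle X+\nabla\ln f(X),g(X)\rangle&=\mathbb E[\langle X,g(X)\rangle-\operatorname{div}g(X)]=\mathbb E\operatorname{tr}(\Gamma\nabla g(X))\\&=\mathbb E\operatorname{tr}(T\nabla g(X))=\sqrt2\,\mathbb E\langle TZ,g(X)\rangle .\end{aligned}$$
The second equality is Gaussian integration by parts given $\Gamma$, and the last is the same given $V$. Hence $X+\nabla\ln f(X)=\sqrt2\,\mathbb E[TZ\mid X]$. The Gaussian logarithmic Sobolev inequality [14] bounds the divergence by $\frac12\mathbb E|X+\nabla\ln f(X)|^2$. This is at most $\mathbb E|TZ|^2=\mathbb E\|T\|_F^2$. ∎

Let $\mathcal E$ be a family of disjoint sets of pairs $\{i,j\}$, $i\ne j$. For $u\in\{-1,1\}^{\mathcal E}$, let $\Gamma_u$ be the symmetric matrix with entries $\sigma u_e$ at the pairs of $e\in\mathcal E$, and $0$ elsewhere. Given a design, let $r_{k,e}$ be the number of pairs of $e$ contained in $S_k$, and put
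$$N_e=\sum_{k=1}^nr_{k,e},\qquad|N|^2=\sum_{e\in\mathcal E}N_e^2 .$$
Let $P_\pi$ be the law of the seed and the observations when $u$ is uniform and $\Sigma=I+\Gamma_u$. If all these matrices belong to $Q$, every test under this design has total error probability at least $1-\mathrm{TV}(P_\pi,P_I)$.

**Proposition 5.** *Assume that $\|\Gamma_u\|\le1/8$ for all $u$. For every design, with a universal constant $C$,*
$$\mathrm{KL}(P_\pi,P_I)\le C\sigma^4\,\mathbb E_\pi|N|^2,\tag{5}$$
$$\mathrm{TV}(P_\pi,P_I)\le C\big(\mathbb E_I[1\wedge\sigma^4|N|^2]\big)^{1/3}.\tag{6}$$

The plan of combining the chain rule with posterior means of the signs is that of Acharya, Canonne, Liu, Sun and Tyagi [1] for discrete distributions. The analogue of their general bound would involve the product of the $\ell_1$ and $\ell_\infty$ norms of the counts. The logarithms in Theorems 1 and 3 come from having the $\ell_2$ norm instead.

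**Proof.** Let $\mathcal H_k$ be generated by the seed and $Y_1,\dots,Y_k$. Given $(u,\mathcal H_{k-1})$, draw an auxiliary vector $V_k\sim\mathcal N(0,I+2(\Gamma_u)_{S_k})$. The chain rule and Lemma 2, applied conditionally on $\mathcal H_{k-1}$, give
$$\mathrm{KL}(P_\pi,P_I)\le\sum_k\mathbb E_\pi Z_k,\qquad Z_k=\big\|\mathbb E_\pi[(\Gamma_u)_{S_k}\mid\mathcal H_{k-1},V_k]\big\|_F^2 .$$
Write $u_{-e}$ for the signs other than $u_e$, and put
$$M_{k,e}=\mathbb E_\pi[u_e\mid\mathcal H_k,u_{-e}],\qquad M'_{k,e}=\mathbb E_\pi[u_e\mid\mathcal H_{k-1},V_k,u_{-e}].$$
The sets $e$ are disjoint, so Jensen's inequality gives
$$Z_k\le2\sigma^2\sum_er_{k,e}\,\mathbb E_\pi\big[(M'_{k,e})^2\mid\mathcal H_{k-1},V_k\big].\tag{7}$$

Fix $e$. By Bayes' formula, $M_{k,e}=\tanh(\frac12\sum_{i\le k}\lambda_i)$. Here $\lambda_i$ is the log-likelihood ratio of $Y_i$ between $u_e=1$ and $u_e=-1$, given $(\mathcal H_{i-1},u_{-e})$. Thus $|M_{k,e}-M_{k-1,e}|\le2\wedge|\lambda_k|$.

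The two covariance matrices compared by $\lambda_k$ have spectra in $[1/2,3/2]$. Their squared Frobenius distance is at most $Cy$, where $y=\sigma^2r_{k,e}$. Under either of them, $\lambda_k$ is a Gaussian polynomial of degree two whose mean and variance are $O(y)$. Its fourth moment is therefore at most $C(y^2+y^4)$. Using the bound $2$ when $y>1$, we get
$$\mathbb E_\pi\big[(M_{k,e}-M_{k-1,e})^4+(M'_{k,e}-M_{k-1,e})^4\mid\mathcal H_{k-1},u_{-e}\big]\le C\sigma^4r_{k,e}^2 .\tag{8}$$
The second term is bounded in the same way as the first, with $V_k$ in place of $Y_k$.

For a martingale $M$ started at $0$ with increments $d_k$, Burkholder's inequality [15, Theorem 2.11] gives
$$\mathbb E\max_kM_k^4\le C\,\mathbb E\Big(\sum_k\mathbb E[d_k^2\mid\text{past}]\Big)^2+C\sum_k\mathbb Ed_k^4 .$$
With (8) and $\sum_kr_{k,e}^2\le N_e^2$, this yields
$$\mathbb E_\pi\max_kM_{k,e}^4\le C\sigma^4\mathbb E_\pi N_e^2,\qquad\max_k\mathbb E_\pi(M'_{k,e})^4\le C\sigma^4\mathbb E_\pi N_e^2 .\tag{9}$$
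By (8), (9) and the Cauchy–Schwarz inequality,
$$\mathbb E_\pi\sum_kr_{k,e}(M'_{k,e})^2\le2\,\mathbb E_\pi\big[N_e\max_kM_{k,e}^2\big]+C\sigma^2\,\mathbb E_\pi\sum_kr_{k,e}^2\le C\sigma^2\,\mathbb E_\pi N_e^2 .$$
Together with (7), this proves (5). For later use, note that (7)–(9) also hold if $V_k$ has covariance $I+4(\Gamma_u)_{S_k}$.

To prove (6), let $x=\mathbb E_I[1\wedge\sigma^4|N|^2]$ and $\eta\in(0,1]$. Modify the design so that it records nothing from the first step that would make $\sigma^4|N|^2$ exceed $\eta$. The event $\Omega=\{\sigma^4|N|^2\le\eta\}$ for the original design is determined by the modified experiment, and the two experiments agree on it. By (5) and Pinsker's inequality for the modified design, every event $E$ satisfies
$$P_I(E)-P_\pi(E)\le P_I(\Omega^c)+P_I(E\cap\Omega)-P_\pi(E\cap\Omega)\le x/\eta+C\sqrt\eta .$$
Take $\eta=x^{2/3}$, or let $\eta\to0$ if $x=0$. ∎

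### 4.2 General covariance matrices

**Proof of Proposition 1.** The vector $(X_{1,i}X_{1,j})_{\{i,j\}\in G}$ has mean $\theta=(\sigma_{ij})_G$. Its covariance matrix $W$ has entries $\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}$. Hoeffding's decomposition [16] gives
$$\mathrm{Var}(\widehat{\mathcal D}_G)=\frac4t\,\theta^\top W\theta+\frac2{t(t-1)}\|W\|_F^2 .$$
We have $\|W\|_F^2\le\sum\sigma_{ik}^2\sigma_{jl}^2$, where $(i,j)$ and $(k,l)$ run over the ordered pairs of $G$. Split this sum according to whether $i=k$ and whether $j=l$. This gives
$$\|W\|_F^2\le sd+2d\|\Sigma_S-I\|_F^2+\|\Sigma_S-I\|_F^4\le v^2 .$$
Finally, $\theta^\top W\theta\le\Theta\|W\|_F$. ∎

**Proof of Theorem 1. Upper bound.** For a subset $S$ of a window, put
$$R(S)=\binom{|S|}2^{-1}\sum_{\{i,j\}\subset S\text{ near}}\sigma_{ij}^2\in[0,1].$$
Call a probe of level $w$ *good* if $R(S)>1/w$. In the trial of a good probe, $\Theta\ge s^2/(4w)$ and $v/t_w\le(s+2\Theta)/t_w\le6\Theta/t_0$. Under $H_0$ we have $v/t_w\le s^2/(t_0w)$. By Proposition 1 and Chebyshev's inequality, we can choose $t_0$ so that trials succeed with probability at most $\delta$ under $H_0$, and at least $1-\delta$ for good probes.

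*Type I error.* A round with $y\ge1$ remaining probes of level $w$ uses at most $t_w(2ys/q+1)$ vectors. By (E1), the expected number of vectors needed to discard all probes is at most
$$C\sum_wt_w\Big(\frac{M_w(w\wedge b)}q+\ln(2M_w)\Big).$$
Since $\bar w\le2K/\mu$, we have $M_w\le3K/(w\mu)$. By (2), both $\ln(2M_w)$ and the number of levels are at most $C_\delta L$. Moreover, $\sum_wt_w\le C_\delta(L+\bar w/b)$ and $\bar w/b\le1+4K/(\mu q)$. The expectation is therefore at most
$$C_\delta\Big(\frac L{q\mu}+L^2\Big)\le\frac{C_\delta\,n}{D^2}+o(n).$$
By Markov's inequality, the first stage rejects with probability at most $\delta$ when $D$ is large. In the second stage, $v/t\le C\sqrt{qm}/n\le Cq\varphi^2/D^2$. So this stage rejects with probability at most $C/D^4$.

*Type II error.* Let $\Sigma\in Q(\mathcal F(\alpha),\varphi)$. The pairs that are not near contribute at most $pm^{-2\alpha}\le p\tilde\varphi^2$ to $\sum_{i<j}\sigma_{ij}^2$. Hence the near pairs contribute at least $p\varphi^2/2$. Each near pair lies in one or two windows. If $R_s$ denotes the value of $R$ at an $s$-probe, it follows that $\mathbb ER_s\ge\mu$.

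A uniformly chosen half of a $2s$-probe is an $s$-probe. With this coupling, the conditional expectation of $R_s$ given the larger probe is $R_{2s}$. Put $f_w=\mathbb E[R_{w\wedge b}\wedge(2/w)]$ and $\pi_w=P(R_{w\wedge b}>1/w)$. Then $f_2\ge\mu$, and Jensen's inequality gives
$$f_{2w}\ge\mathbb E[R_{w\wedge b}\wedge(1/w)]\ge f_w-\pi_w/w .$$
Summing over the levels and applying Jensen's inequality to $f_{2\bar w}$, we obtain
$$\mu\le\sum_{w\le\bar w}\frac{\pi_w}w+\mathbb E[R_b\wedge(1/\bar w)].\tag{10}$$

Suppose that the sum in (10) is at least $\mu/2$. The probability that no probe is good is at most $\exp(-\sum_wM_w\pi_w)\le e^{-K/2}\le\delta$. Condition on the probes and apply (E2) to the first good one. The first stage then rejects with overall probability at least $1-3\delta$.

Otherwise the last term of (10) is at least $\mu/2$. Since $1/\bar w\le\mu B/K$, this forces $B\ge K/2>1$. Hence $b=2m$, and the second stage is performed. Let $U$ be the sum of $R\wedge(1/\bar w)$ over its $B$ windows. Then $\mathbb EU\ge B\mu/2$ and $\mathrm{Var}\,U\le\mathbb EU/\bar w$. So $U\ge B\mu/4$ with probability at least $1-8/K\ge1-\delta$. On this event, since $B\ge q/(4m)$,
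$$\Theta\ge\frac12\binom{2m}2U\ge\frac{q\varphi^2}{256}.$$

Let $\Theta'$ be the sum of $\sigma_{ij}^2$ over the pairs of $S$ that are not near. Each index belongs to $S$ with probability at most $q/p$. Therefore $\mathbb E\Theta'\le q\tilde\varphi^2$, and $\Theta'\le q\varphi^2$ with probability at least $1-D^{-2}$. On the intersection of the two events,
$$\frac vt\le\frac{\sqrt{2qm}+2\Theta+2\Theta'}{\lfloor n/2\rfloor}\le C\Big(\frac1{D^2}+\frac1n\Big)\Theta .$$
Proposition 1 shows that the second stage rejects with overall probability at least $1-3\delta$ when $D$ is large. Since $\delta$ is arbitrary, the upper bound follows.

**Lower bound.** Fix a design and let $\varphi=c\tilde\varphi$ with $c\le2^{-\alpha}$. Take $g=\lfloor p/m\rfloor$ disjoint blocks $I_1,\dots,I_g$ of $m$ consecutive indices. For a nonempty $A\subset\{1,\dots,g\}$, let $\mathcal E$ consist of the single pairs inside the blocks $I_i$, $i\in A$. Put
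$$\rho=\frac{|A|}g,\qquad\nu=\frac{p\varphi^2}{g\binom m2}\le\frac{8\varphi^2}m,\qquad\sigma^2=\frac\nu\rho .$$
If $\rho\ge512m\varphi^2$, then $\|\Gamma_u\|\le m\sigma\le1/8$. In that case $I+\Gamma_u\in Q(\mathcal F(\alpha),\varphi)$, because $\varphi^2m^{2\alpha}\le1$. Note that $m\varphi^2\le Cm^{1-2\alpha}\to0$.

If the first term of (2) is the larger, take $\rho=1$. Then $N_e\le n$ and $\sum_eN_e\le nqm$. Thus $\sigma^4|N|^2\le64\varphi^4n^2q/m\le Cc^4$, and (6) concludes.

If the second term is the larger, we choose $A$ according to the design. Let $W_i$ be the Euclidean norm of the counts $N_e$ of the pairs in $I_i$. By the triangle inequality, $W_i\le\sum_k|S_k\cap I_i|$, so $\sum_iW_i\le nq$. For $A$ uniform among the sets of size $\rho g$,
$$\mathbb E_A\mathbb E_I\Big[1\wedge\sigma^4\sum_{i\in A}W_i^2\Big]\le\sum_{i=1}^g\mathbb E_I\Big[\rho\wedge\frac{\nu^2W_i^2}\rho\Big].$$
Let $\rho g$ run over the powers of two between $1\vee512gm\varphi^2$ and $g$. There are at least $L/C$ of them, since $g\ge m^\epsilon/C$ and $\alpha>1/2$. Along a geometric sequence of ratio two, $\sum_\rho\rho\wedge(y^2/\rho)\le4y$ for all $y\ge0$. Hence some set $A$ satisfies
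$$\mathbb E_I[1\wedge\sigma^4|N|^2]\le\frac{C\nu nq}L\le Cc^2 .$$
We conclude by (6), letting $c\to0$. ∎

### 4.3 Toeplitz covariance matrices

**Proof of Proposition 2.** For a unit vector $\beta$, the variable $\langle\xi,\beta\rangle$ is a quadratic form in $(X_1,\dots,X_t)$. Its symmetric matrix $M$ has zero diagonal and $\|M\|_F^2=1/2$. Bounding row sums gives $\|M\|\le\sum_j|\beta_j|/\sqrt{t|A|}\le t^{-1/2}$.

Under $H_0$, such a form exceeds $2\|M\|_F\sqrt x+2\|M\|x$ with probability at most $e^{-x}$, by [2, Example 2.12]. This threshold is at most $4\sqrt x$. Conditioning on $\xi'$ proves the first claim.

For $\Sigma\in\mathcal T(\alpha)$, the Cauchy–Schwarz inequality gives $\|\Sigma\|\le\kappa:=1+2(\sum_{j\ge1}j^{-2\alpha})^{1/2}$. Hence $\mathrm{Var}\langle\xi,\beta\rangle\le2\kappa^2\|M\|_F^2=\kappa^2$. The mean $\theta$ of $\xi$ satisfies $|\theta|^2=t|A|\sum_J\sigma_j^2$. By independence of $\xi$ and $\xi'$,
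$$\mathbb E\langle\xi,\xi'\rangle=|\theta|^2,\qquad\mathrm{Var}\langle\xi,\xi'\rangle\le2\kappa^2|\theta|^2+\kappa^4|J|,\qquad\mathbb E|\xi'|^2\le|\theta|^2+\kappa^2|J| .$$
For $C_\delta$ large, the inequalities of Chebyshev and Markov show that, with probability at least $1-\delta$,
$$\widehat{\mathcal A}_{A,J}\ge\frac{|\theta|^2/2}{\sqrt{2(|\theta|^2+\kappa^2|J|)/\delta}}>4\sqrt x .\qquad∎$$

**Proof of Proposition 3.** In (4), a given lag $j\le\bar m$ belongs to $J$ with probability $h/\bar m$. Two given lags both belong to $J$ with probability $h(h-1)/(\bar m(\bar m-1))\le(h/\bar m)^2$. This is the two-point sampling of [10]. Consequently, for numbers $0\le c_j\le\tau$,
$$\mathrm{Var}\sum_{j\in J}c_j\le\tau\,\mathbb E\sum_{j\in J}c_j .\tag{11}$$

Put $\mu=h\phi^2/\bar m$ and $\tau_i=2^i\mu/K$. Let $i_1$ be the last $i\ge0$ with $\tau_i<\phi^2$, so that $2^{i_1}<K\bar m/h$. We perform the following tests, using separate vectors for each copy of (4), and reject if one of them does.

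1. For one copy, apply Proposition 2 with $x=\ln(1/\delta)$ and $t=\lceil C_\delta/(\mu\sqrt h)\rceil$. This test has power at least $1-\delta$ if $\sum_J\sigma_j^2\ge\mu/4$.
2. For each $0\le i\le i_1$, draw $K2^i$ copies. For each copy, apply Proposition 2 to every singleton $\{j\}\subset J$, with $x=2\ln\bar m$ and $t=\lceil C_\delta x/(h\tau_i)\rceil$. The test of $\{j\}$ has power at least $1-\delta$ if $\sigma_j^2>\tau_i$.

Since $h\phi^2\le1$, we have $t\ge x$ in both steps, and rounding up at most doubles $t$. The number of vectors used is at most $C_\delta\big(1/(\mu\sqrt h)+\ln^2m/(h\mu)\big)$, which is the announced bound. Step 2 contains at most $2K^2\bar m$ tests. The type I error probability is thus at most $\delta+2K^2/\bar m\le2\delta$.

Under the alternative, put $c_j=\sigma_j^2\wedge\phi^2$, so that $\sum_{j\le\bar m}c_j\ge\phi^2$. Let $y_i=\mathbb E|\{j\in J:c_j>\tau_i\}|$. From $c_j\le c_j\wedge\tau_0+\sum_{i\le i_1}\tau_i\mathbb 1(c_j>\tau_i)$ we obtain
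$$\mu\le\mathbb E\sum_{j\in J}(c_j\wedge\tau_0)+\sum_{i\le i_1}\tau_iy_i .$$
If the first term is at least $\mu/2$, then (11) shows that $\sum_J\sigma_j^2\ge\mu/4$ with probability at least $1-8/K\ge1-\delta$.

Otherwise $\sum_i2^iy_i\ge K/2$, and therefore $\sum_i2^i(y_i\wedge1)\ge1$. By (11) and the second moment inequality, a copy of $J$ contains a lag with $c_j>\tau_i$ with probability at least $y_i/(1+y_i)\ge(y_i\wedge1)/2$. So step 2 meets such a lag at the corresponding level with probability at least $1-e^{-K/2}\ge1-\delta$.

In both cases the type II error probability is at most $2\delta$. It remains to replace $\delta$ by $\delta/2$. ∎

**Proof of Theorem 2.** Let $m=\lceil\tilde\phi^{-1/\alpha}\rceil$. Then $m=o(p)$, $m\tilde\phi^2\to0$ and
$$\tilde\phi^2\asymp\frac m{nq\sqrt{q\wedge m}} .$$

**Upper bound.** If $\Sigma\in Q(\mathcal T(\alpha),D\tilde\phi)$, then $\sum_{j\le m}\sigma_j^2\ge(D^2-1)\tilde\phi^2$. For $m\le q/2$, apply Proposition 2 to (3), with $t=\lfloor n/2\rfloor$ and $x=\ln(1/\delta)$. For $m>q/2$, apply Proposition 3. The condition $q\ge\ln^4n$ gives $\ln^2m\le C\sqrt q$, so at most $C_\delta n/D^2\le n$ vectors are needed.

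**Lower bound.** Let $\phi=c\tilde\phi$. Take for $\mathcal E$ the first $m$ diagonals, and put $\sigma^2=\phi^2/m$. Then $\|\Gamma_u\|\le2\phi\sqrt m\to0$, and $I+\Gamma_u\in Q(\mathcal T(\alpha),\phi)$ for $c\le2^{-\alpha}$. Every set with $|S|\le q$ satisfies $r_S(j)\le q$ and $\sum_{1\le j\le m}r_S(j)\le q(q\wedge m)$. Hence
$$\sigma^4|N|^2\le\frac{\phi^4n^2q^2(q\wedge m)}{m^2}\le Cc^4,$$
and (6) concludes. ∎

**Proof of Proposition 4.** Let $\varphi=c\bar\varphi$ and $m=2\lceil\bar\varphi^{-1/\alpha}\rceil$. For a fixed design the counts $N_e$ are not random.

For $\mathcal F(\alpha)$, there are between $pm/2$ and $pm$ near pairs, and their counts sum to at most $nqm$. Let $\mathcal E$ consist of the near pairs with count at most $4nq/p$. They form at least half of the near pairs. With $\sigma^2=p\varphi^2/|\mathcal E|\le4\varphi^2/m$, we get $\sigma^4|N|^2\le C\varphi^4n^2q^2/(pm)\le Cc^4$.

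For $\mathcal T(\alpha)$, the counts of the first $m$ diagonals sum to at most $nq^2/2$. Let $\mathcal E$ consist of $m/2$ of these diagonals with counts at most $nq^2/m$. With $\sigma^2=2\varphi^2/m$, we get $\sigma^4|N|^2\le2\varphi^4n^2q^4/m^3\le Cc^4$.

In both cases $\|\Gamma_u\|\le2m\sigma\to0$, and $I+\Gamma_u$ belongs to the alternative for small $c$. Apply (6). ∎

### 4.4 Adaptation

**Proof of Lemma 1.** Choose $\ell_1\ge2$ with $2^{\ell_1}\ge4\operatorname{diam}S$. Shift the dyadic partitions of $\mathbb Z$ by a uniform element of $\{0,\dots,2^{\ell_1}-1\}$. For a shifted dyadic interval $I$, let $r^I(j)$ count the $i\in S$ in its left half such that $i+j$ lies in $S$ and in its right half.

Let $2^\ell\le j<2^{\ell+1}$ and $\ell+2\le\ell_1$. A pair at distance $j$ lies in the two opposite halves of an interval of length $2^{\ell+2}$ with probability $j/2^{\ell+2}\ge1/4$. Thus
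$$r_S(j)\le4\,\mathbb E\sum_{|I|=2^{\ell+2}}r^I(j).$$
By Minkowski's inequality, the sum in the lemma is at most $4\,\mathbb E\sum_I\|r^I\|_2$, where $I$ runs over the intervals of lengths $4,\dots,2^{\ell_1}$.

Suppose the two halves of $I$ contain $x$ and $y$ points of $S$, in some order, with $x\le y$. Young's convolution inequality and the bound $(x+y)^{3/2}\ge y^{3/2}+\frac32x\sqrt y$ give
$$\|r^I\|_2\le x\sqrt y\le2\big[(x+y)^{3/2}-x^{3/2}-y^{3/2}\big].$$
The brackets telescope along the dyadic trees, and their sum is at most $|S|^{3/2}$. ∎

**Proof of Theorem 3.** Put $m_\alpha=\psi_\alpha^{-1/\alpha}$ and
$$F(m)=\frac{\sqrt{m\ln L}}{nq}\vee\frac{mL}{nq^{3/2}},$$
so that $\psi_\alpha^2=F(m_\alpha)$. The map $\alpha\mapsto m_\alpha$ is continuous and decreasing. Both $\ln m_{\alpha^*}$ and $\ln(m_{\alpha_*}/m_{\alpha^*})$ are of order $L$. Moreover, $m_{\alpha_*}=o(p)$ and $m_{\alpha_*}F(m_{\alpha_*})\to0$.

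**Upper bound.** Consider the $O(L)$ powers of two $m\in[m_{\alpha^*},2m_{\alpha_*})$. If $\Sigma\in Q(\mathcal T(\alpha),D\psi_\alpha)$ with $D\ge2$, then $\Sigma\in\mathcal T(\alpha_*)$. The power of two $m\in[m_\alpha,2m_\alpha)$ satisfies
$$\sum_{j\le m}\sigma_j^2\ge(D^2-1)\psi_\alpha^2\ge D^2F(m)/4.\tag{12}$$

Record $\{1,\dots,q\}$ in the first half of the sample. For every $m\le q/2$, apply Proposition 2 to (3), with $t=\lfloor n/4\rfloor$ and $x=2\ln L$. Note that $x\le t\wedge m$. The type I error probabilities sum to $O(1/L)$. For large $D$, each of these tests has power at least $1-\delta$ under (12).

In the second half, run the elimination scheme with the values $m>q/2$ as candidates. The trial of $m$ is the test of Proposition 3 with $\phi^2=D^2F(m)/4$, randomized afresh each time. It uses at most $C_\delta n/(D^2L)$ vectors. By (E1), discarding all candidates under $H_0$ takes at most $C_\delta n/D^2$ vectors on average. The type I error probability of this part is therefore at most $C_\delta/D^2$. By (E2), its power is at least $1-2\delta$ if (12) holds for a candidate. We reject if either half does.

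**Lower bound.** Fix a design and take $D=c\le2^{-\alpha^*}$. Each power of two $m=2^\ell$ in $[m_{\alpha^*},m_{\alpha_*}]$ equals $m_\alpha$ for some $\alpha$. Let $\mathcal E_\ell$ consist of the diagonals $m\le j<2m$, and put $\sigma^2=c^2F(m)/m$. Then $\|\Gamma_u\|\le2\sqrt{mF(m)}\to0$ uniformly in $\ell$, and $I+\Gamma_u\in Q(\mathcal T(\alpha),c\psi_\alpha)$. Write $P_\ell$ for the corresponding mixture and $N^{(\ell)}$ for its vector of counts.

One of the two terms of $F(2^\ell)$ is the larger for at least half of these scales $\ell$. Keep those scales, and let $H\asymp L$ be their number.

*Case 1: the second term is the larger.* Then $\sigma^2=c^2L/(nq^{3/2})$ at every retained scale. Lemma 1 and the triangle inequality give $\sum_\ell|N^{(\ell)}|\le8nq^{3/2}$. Hence some retained $\ell$ satisfies $\mathbb E_I[\sigma^2|N^{(\ell)}|]\le8c^2L/H\le Cc^2$. Since $1\wedge y^2\le y$, we conclude by (6).

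*Case 2: the first term is the larger.* Then $\sigma^4n^2q^2m=v$ at every retained scale, where $v=c^4\ln L$. We show that the average of the $P_\ell$ is close to $P_I$.

Write $Z_{\ell,k}$ for the variable $Z_k$ in the proof of Proposition 5, computed under $P_\ell$. Since $r_{k,e}\le q$ and $N_e\le nq$, the bounds (5), (7) and (9) give
$$\mathrm{KL}(P_\ell,P_I)\le Cv,\qquad(\mathbb E_\ell Z_{\ell,k}^2)^{1/2}\le Cv/n.\tag{13}$$
Let $g_{\ell,k}$ be the conditional density of $V_k$ given $\mathcal H_{k-1}$ under $P_\ell$, with respect to $\mathcal N(0,I)$. Apply Lemma 2 to $2(\Gamma_u)_{S_k}$, and use (7) and (9) for the covariance $I+4(\Gamma_u)_{S_k}$. The expected divergence of this conditional law from $\mathcal N(0,I)$ is at most $Cv/n$. Any law $P\ll P'$ satisfies $P(dP/dP'>2)\le2\,\mathrm{TV}(P,P')$. Pinsker's inequality therefore gives
$$P_\ell\big(g_{\ell,k}(V_k)>2\big)\le C\sqrt{v/n}.\tag{14}$$

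Let $\Lambda_{\ell,k}$ be the density of $P_\ell$ with respect to $P_I$ on $\mathcal H_k$, and put $\tau_\ell=\inf\{k:\Lambda_{\ell,k}>\sqrt H\}$. The maximal inequality gives $P_I(\tau_\ell\le n)\le H^{-1/2}$. By (13) and the data processing inequality,
$$P_\ell(\tau_\ell\le n)\le\frac{Cv+\ln2}{\ln\sqrt H}\le Cc^4+o(1).\tag{15}$$

Define a law $\tilde P$ as follows. Draw a retained scale $\hat\ell$ and its signs $u$ uniformly. At step $k$, generate $Y_k$ and $V_k$ as under $P_{\hat\ell}$, but with $\Gamma_u\mathbb 1(k\le\tau_{\hat\ell})$ in place of $\Gamma_u$. By (15), the law of the observations under $\tilde P$ is within $Cc^4+o(1)$ of $H^{-1}\sum_\ell P_\ell$ in total variation. It remains to prove that its divergence $\mathrm{KL}(\tilde P,P_I)$ tends to $0$.

Put $w_{\ell,k}=\tilde P(\hat\ell=\ell\mid\mathcal H_{k-1},V_k)\,\mathbb 1(k\le\tau_\ell)$. On the event $\{k\le\tau_\ell\}\in\mathcal H_{k-1}$, the joint law of $u$, the past and $V_k$ given $\hat\ell=\ell$ is the same as under $P_\ell$. Different scales use disjoint diagonals. The chain rule, Lemma 2, the Cauchy–Schwarz inequality and (13) therefore give
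$$\mathrm{KL}(\tilde P,P_I)\le\sum_k\tilde{\mathbb E}\sum_\ell w_{\ell,k}^2Z_{\ell,k}=\sum_k\tilde{\mathbb E}\big[w_{\hat\ell,k}Z_{\hat\ell,k}\big]\le Cv\max_k\big(\tilde{\mathbb E}w_{\hat\ell,k}^2\big)^{1/2}.$$

Let $\tilde\Lambda_k$ be the likelihood ratio of the past and $V_k$ under $\tilde P$, with respect to their law when $\Gamma_u=0$. Then $\tilde P(\tilde\Lambda_k<H^{-1/4})\le H^{-1/4}$. By Bayes' formula,
$$w_{\ell,k}=\frac{\Lambda_{\ell,k-1}\,g_{\ell,k}(V_k)}{H\tilde\Lambda_k}\,\mathbb 1(k\le\tau_\ell)\le\frac{g_{\ell,k}(V_k)}{\sqrt H\,\tilde\Lambda_k}\,\mathbb 1(k\le\tau_\ell).$$
With (14), we get $w_{\hat\ell,k}\le2H^{-1/4}$ outside an event of probability at most $H^{-1/4}+C\sqrt{v/n}$. Since $w_{\hat\ell,k}\le1$,
$$\mathrm{KL}(\tilde P,P_I)\le Cv\big(H^{-1/4}+\sqrt{v/n}\big)^{1/2}.$$
This tends to $0$, because $v\le\ln L$, $H\asymp L$ and $L^2=o(n)$. Letting $c\to0$ finishes the proof. ∎
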